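# Efficiency of Adaptive Conformal Inference with a Finite Calibration Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive Conformal Inference (ACI) guarantees long-run coverage on any data stream, and may pay for it in interval length. Zaffran et al. (2022) computed this price for exchangeable scores, to first order in the learning rate $\gamma$, assuming that the quantile function $Q$ of the scores is known. We remove this assumption. When quantiles are estimated on a sliding window of $n$ scores, we prove that the average length exceeds the oracle length by
$$Q''(1-\alpha)\,\alpha(1-\alpha)\left(\frac\gamma2+\frac1n+\frac{1-(1+\gamma n)e^{-\gamma n}}{\gamma n^2}\right)+O\big((\gamma+1/n)^{3/2}\big),$$
uniformly in $\gamma$ and $n$, for every miscoverage rate $\alpha$. The exponent $3/2$ is optimal. With a frozen calibration set, only $\gamma/2$ remains in the bracket, and ACI can be more efficient than split conformal prediction. When $Q$ is known, we obtain the expansion to every order and, for $\alpha<1/2$, the exact exponential rate of the frequency of infinite intervals.

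## 1 Introduction

A predictive interval is useful when it is *valid*, meaning that it misses a prescribed fraction $\alpha$ of the observations, and *efficient*, meaning that it is short. Split conformal prediction (SCP; Papadopoulos et al., 2002; Lei et al., 2018) achieves validity on exchangeable data by using an empirical quantile of $n$ calibration scores as the half-length of the interval. Adaptive Conformal Inference (ACI; Gibbs and Candès, 2021) adds feedback. After each observation it moves the level of that quantile by a step proportional to a learning rate $\gamma$, which forces the long-run error frequency to be $\alpha$ on every sequence.

Zaffran et al. (2022, Theorem 3.1) measured what this feedback costs on exchangeable scores. They assume that $\alpha$ is rational, that the quantile function $Q$ of the scores is $\mathcal C^4$ on $[0,1]$, and that the algorithm uses $Q$ itself in place of empirical quantiles. They show that the average length then converges to
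$$L_0+Q''(1-\alpha)\,\alpha(1-\alpha)\,\frac\gamma2+O(\gamma^{3/2}),\qquad L_0=2Q(1-\alpha).\tag{1}$$
Their last assumption amounts to taking $n=\infty$, and makes the level a Markov chain on a finite set. In practice, $1/n$ is comparable to $\gamma$: their own simulations include $n=100$ and $\gamma=0.01$. Each score then acts twice, first on the level and then as a member of the calibration set. Formula (1) does not account for this.

Much of the later theory concerns a variant of ACI that updates the threshold directly and has no calibration set (Angelopoulos et al., 2024). For that recursion, Wei et al. (2025) prove a Gaussian limit for the stationary law, and Li et al. (2026) compute the leading bias under finite-memory dependence with decreasing steps. Gui et al. (2026) and Liang et al. (2026) find the order of magnitude of its conditional coverage error on i.i.d. data, and design other algorithms with optimal rates. Halkiewicz (2026) bounds the coverage error of rolling-window calibration in terms of the window size. Step-size expansions for general stochastic approximation (Dieuleveut et al., 2020; Allmeier and Gast, 2024) require smoothness conditions, and do not address a memory that grows as the step decreases. To our knowledge, (1) has not been extended to finite $n$, nor beyond first order.

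**Contributions.** We analyse ACI with its empirical quantiles, for any $\alpha\in(0,1)$ and under a local smoothness condition on $Q$.

- For a sliding window, we give the leading term of the excess length, uniformly in $(\gamma,n)$, and a finite-horizon version. We prove that the exponent of the remainder cannot be improved (Section 3.1).
- For a frozen calibration set, we show that ACI removes the leading cost of estimating $Q$. It can therefore shorten the intervals of SCP even on exchangeable data (Section 3.2).
- In the setting of (1), we compute every term of the expansion and the exponential rate of the frequency of infinite intervals (Section 3.3).

## 2 Setting: ACI with a finite calibration set

Let $(S_t)$ be nonnegative conformity scores, such as absolute residuals $|y_t-\hat\mu(x_t)|$, with distribution function $F$ and quantile function $Q$. Predictions start at $t=1$. Throughout,
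$$\alpha\in(0,1),\qquad\gamma\in(0,1],\qquad n\in\{1,2,\dots\}\cup\{\infty\},\qquad\sigma^2=\alpha(1-\alpha),\qquad\varepsilon=\gamma+1/n.$$

**Calibration sets.** At time $t$, the algorithm uses the scores indexed by a set $\mathrm{Cal}_t$ of size $n$. This set is a *sliding window* if $\mathrm{Cal}_t=\{t-n,\dots,t-1\}$, and is *frozen* if $\mathrm{Cal}_t=\{1-n,\dots,0\}$.

**Adaptive Conformal Inference.** A level $a$ is turned into a rank $\kappa(a)$, with $\kappa(a)=0$ for $a\le0$ and $\kappa(a)=n+1$ for $a\ge1$. On $(0,1)$ we allow either of the two usual rules: the corrected quantile $\kappa(a)=\lfloor(n+1)a\rfloor$, or the plain one $\kappa(a)=1+\lfloor na\rfloor$.

Start from $\alpha_1=\alpha$. At time $t$, let $k_t=\kappa(\alpha_t)$ and let $q_t$ be the $k_t$-th largest calibration score, with $q_t=+\infty$ if $k_t=0$ and $q_t=0$ if $k_t=n+1$. ACI outputs $[\hat\mu(x_t)\pm q_t]$ and sets
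$$\alpha_{t+1}=\alpha_t+\gamma(\alpha-\mathrm{err}_t),\qquad\mathrm{err}_t=\mathbf 1\{S_t>q_t\}.\tag{2}$$
The value $n=\infty$ stands for the idealised algorithm behind (1). It uses $q_t=Q(1-\alpha_t)$ when $\alpha_t\in(0,1)$, with the same conventions outside. In all cases,
$$\alpha_t\in\big(-\gamma(1-\alpha),\,1+\gamma\alpha\big)\subset J:=[-\gamma,1+\gamma].$$

**Measuring efficiency.** Since some intervals are infinite, we fix a cap $R>Q(1-\alpha)$ and define the length as $L_t=2\min(q_t,R)$. For bounded scores, $R=Q(1)$ gives the imputation used by Zaffran et al. (2022). We also set $p_t=1-F(q_t)$. For i.i.d. scores, this is the probability of an error at time $t$ given the past.

## 3 Impact of $\gamma$ and $n$ on ACI efficiency

**Approach.** The update (2) forces $p_t$ to have long-run average $\alpha$, so the excess length is governed by the variance of $p_t$. For finite $n$, the level alone is not a Markov chain. We instead write $p_t-\alpha$ as a linear filter of independent variables plus a remainder of size $\varepsilon^{3/4}$, in the manner of Bahadur (1966). The Cauchy–Schwarz inequality would then give the variance only up to $O(\varepsilon^{5/4})$. To reach the optimal exponent, we show that changing one score moves every later level by at most $3\varepsilon$, whatever the data. This makes the remainder almost uncorrelated with the linear part. All proofs are in the appendices.

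### 3.1 Sliding window case

Define $v(\gamma,\infty)=\gamma/2$ and, for finite $n$,
$$v(\gamma,n)=\frac\gamma2+\frac1n+\frac{1-(1+\gamma n)e^{-\gamma n}}{\gamma n^2}.$$

**Theorem 3.1.** *Assume that: (i) the scores are i.i.d. and $F$ is continuous; (ii) $Q$ is $\mathcal C^3$ in a neighbourhood of $1-\alpha$; (iii) the calibration set is a sliding window, or $n=\infty$. Then $\frac1T\sum_{t=1}^TL_t$ converges almost surely to a constant $\Lambda(\gamma,n)$, and*
$$\big|\Lambda(\gamma,n)-L_0-Q''(1-\alpha)\,\sigma^2v(\gamma,n)\big|\le C\varepsilon^{3/2}.\tag{3}$$
*Moreover, for all $T\ge1$ and $t\ge1$,*
$$\Big|\frac1T\sum_{s=1}^T\mathbb EL_s-L_0-Q''(1-\alpha)\,\sigma^2v(\gamma,n)\Big|\le C\Big(\varepsilon^{3/2}+\frac{\varepsilon}{\gamma T}\Big),\tag{4}$$
$$\big|\mathbb E(p_t-\alpha)^2-\sigma^2v(\gamma,n)\big|\le C\big(\varepsilon^{3/2}+\varepsilon(1-\gamma)^{t-1}\big).\tag{5}$$
*The constant $C$ depends only on $\alpha$, $Q$ and $R$. The bound (5) does not require (ii).*

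**Interpretation of assumptions.** The algorithm does not know $Q$, the rate $\alpha$ may be irrational, and no relation between $\gamma$ and $n$ is imposed. Assumption (ii) is local, so it covers Gaussian and heavy-tailed residuals, whose quantile functions are unbounded.

By de Finetti's theorem, an infinite exchangeable sequence without ties satisfies (i) conditionally on its directing measure. The theorem then applies conditionally, with $Q$ the quantile function of that measure. The Markov property behind (1) relies on the same reading of exchangeability.

**Interpretation of the result.** Taking $n=\infty$ in (3) gives (1). For finite $n$, write
$$v(\gamma,n)=\frac1n+\frac\gamma2\,\chi(\gamma n),\qquad\chi(c)=1+2\int_0^1ue^{-cu}\,du.\tag{6}$$
The term $1/n$ is the cost of estimating a quantile, and is already present in SCP. The second term is the cost of feedback. It dominates the remainder whenever $n^{-3/2}\ll\gamma\ll1$.

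The factor $\chi$ decreases from $2$ to $1$. Thus (1) gives the cost of feedback correctly when $\gamma n\gg1$, but gives only half of it when $\gamma n\ll1$. The reason is that a large score both lowers the level and enters the window, and each of these widens the next intervals. For $n=100$ and $\gamma=0.01$, we have $v\approx0.0176$, against $\gamma/2=0.005$.

The next result shows that the remainder in (3) has the right order.

**Theorem 3.2.** *Assume (i)–(iii) of Theorem 3.1 and $Q''(1-\alpha)\ne0$. Let $\theta_0=\min(\alpha,1-\alpha)/2$. Let $n\to\infty$ along the integers for which $(n+1)\alpha$ is at distance at least $\theta_0$ from $\mathbb Z$, and let $0<\gamma_n\le n^{-5}$. Then*
$$\liminf\ n^{3/2}\left(\frac{\Lambda(\gamma_n,n)-L_0}{Q''(1-\alpha)}-\sigma^2v(\gamma_n,n)\right)>0.$$

At least one of any two consecutive integers satisfies the condition on $n$. Hence the right-hand side of (3) cannot be replaced by $o(\varepsilon^{3/2})$.

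### 3.2 Frozen calibration case

**Theorem 3.3.** *Assume (i) and (ii) of Theorem 3.1, and that the calibration set is frozen. Then (4) and (5) hold with $\gamma/2$ in place of $v(\gamma,n)$.*

**Interpretation of the result.** Suppose that $k=(n+1)\alpha$ is an integer. The conditional error probability of SCP with the corrected quantile has the $\mathrm{Beta}(k,n+1-k)$ law (Vovk, 2012), with mean $\alpha$ and variance $\sigma^2/(n+2)$. By Taylor's formula, its expected length is $L_0+Q''(1-\alpha)\sigma^2/n+O(n^{-3/2})$.

ACI with $\gamma=c/n$, run on the same calibration set, has the same expansion in the long run with $c/(2n)$ in place of $1/n$. In the usual case $Q''(1-\alpha)>0$, it is therefore strictly more efficient than SCP for any fixed $c\in(0,2)$ and $n$ large, at the same coverage. The feedback has time to correct an estimation error that never changes. The conclusion suggested by (1), that adaptation can only hurt on exchangeable data, thus depends on how the calibration set is managed.

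### 3.3 Known quantile function case

For $n=\infty$, the obstruction of Theorem 3.2 disappears and the expansion can be continued. Let $B_j$ be the Bernoulli polynomials, defined by $ze^{xz}/(e^z-1)=\sum_{j\ge0}B_j(x)z^j/j!$. Define numbers $c_j$ and polynomials $A_i$ by
$$c_j=(-1)^{j-1}\frac{B_j(\alpha)-B_j(0)}{j},\qquad\exp\Big(\sum_{j\ge2}c_j\gamma^{j-1}\frac{z^j}{j!}\Big)=\sum_{i\ge0}\gamma^iA_i(z),$$
where the second identity is one of formal power series. The degree of $A_i$ is $2i$.

**Theorem 3.4.** *Assume that: (i) the scores are i.i.d. and $F$ is continuous; (ii) $n=\infty$. Then the empirical law of $\alpha_1,\dots,\alpha_T$ converges weakly, almost surely, to a law $\pi_\gamma$, and the following hold as $\gamma\to0$.*

*(a) There is $c=c(\alpha)>0$ such that, for each $j\ge1$, the $j$-th cumulant of $\pi_\gamma$ is $c_j\gamma^{j-1}+O(e^{-c/\gamma})$.*

*(b) If $Q$ is $\mathcal C^{2m}$ in a neighbourhood of $1-\alpha$, then, with $\partial$ denoting differentiation,*
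$$\Lambda(\gamma,\infty)=2\sum_{i=0}^m\gamma^i\big(A_i(-\partial)Q\big)(1-\alpha)+o(\gamma^m).$$

*(c) If $\alpha<1/2$, the long-run frequency $\rho_\gamma$ of infinite intervals satisfies*
$$\log\rho_\gamma=-\frac{I(\alpha)}\gamma+O\Big(\log\frac1\gamma\Big),\qquad I(\alpha)=\sum_{k\ge1}\frac{\alpha}{k(k-\alpha)}.$$

**Interpretation of the result.** Under the $\mathcal C^4$ assumption of Zaffran et al. (2022), part (b) replaces the remainder $O(\gamma^{3/2})$ of (1) by
$$\gamma^2\left(\frac{\sigma^4}{16}Q^{(4)}(1-\alpha)-\frac{\sigma^2(1-2\alpha)}{18}Q^{(3)}(1-\alpha)\right)+o(\gamma^2).$$
Part (c) cannot be read off a Gaussian approximation of $\pi_\gamma$, which would give the rate $\alpha/(1-\alpha)$. For $\alpha=0.1$ that value is about $0.111$, whereas $I(0.1)\approx0.178$.

## 4 Conclusion

We determined the leading excess length of ACI on exchangeable scores when its quantiles are estimated, with a remainder of optimal order. With a sliding window, the costs of feedback and of estimation reinforce each other. With a frozen calibration set, feedback removes the leading cost of estimation. With known quantiles, the whole expansion is explicit. These results do not cover temporally dependent scores, nor the dependence created by refitting the predictor. Extending Theorem 3.1 in these directions would help to choose $\gamma$ and $n$ jointly for time series.

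# Appendices

Appendix A proves Theorems 3.1 and 3.3, Appendix B proves Theorem 3.2, and Appendix C proves Theorem 3.4. Constants $C$ may change from line to line, and never depend on $\gamma$, $n$, $t$ or $T$. We write $\|\cdot\|_j$ for the $L^j$ norm and $P$ for the projection onto $[0,1]$. Note that $\varepsilon\le2$.

## A Proof of Theorems 3.1 and 3.3

### A.1 Decomposition and main argument

**Reduction to uniform variables.** The variables $U_t=1-F(S_t)$ are i.i.d. uniform on $(0,1)$, and we may index them by $\mathbb Z$. Let $\mathcal F_t=\sigma(U_s:s<t)$. When the time $t$ is clear, $U_{(j)}$ is the $j$-th smallest of $(U_s)_{s\in\mathrm{Cal}_t}$, with $U_{(j)}=0$ for $j\le0$ and $U_{(j)}=1$ for $j>n$. Almost surely,
$$p_t=U_{(k_t)}\quad(\text{or }p_t=P(\alpha_t)\text{ if }n=\infty),\qquad\mathrm{err}_t=\mathbf 1\{U_t\le p_t\},\qquad L_t=\ell(p_t).$$
Here $\ell(p)=2\min(Q(1-p),R)$ on $(0,1)$, $\ell(0)=2R$ and $\ell(1)=0$. We use these formulas to define the algorithm on any sequence in $(0,1)$. Both rank rules are nondecreasing and satisfy
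$$|\kappa(a)-nP(a)|\le1.\tag{7}$$

**Linearisation.** Set
$$a_t=\alpha_t-\alpha,\quad d_t=p_t-\alpha,\quad\xi_t=\mathbf 1\{U_t\le\alpha\}-\alpha,\quad m_t=\mathrm{err}_t-p_t,\quad\eta_t=m_t-\xi_t.$$
The variables $\xi_t,m_t,\eta_t$ are $\mathcal F_{t+1}$-measurable and centred given $\mathcal F_t$. Moreover,
$$\mathbb E[\eta_t^2\mid\mathcal F_t]\le|d_t|,\qquad\mathbb E[|\eta_t|\mid\mathcal F_t]\le2|d_t|.\tag{8}$$
Let $G_t(x)=\frac1n\sum_{s\in\mathrm{Cal}_t}(\mathbf 1\{U_s\le x\}-x)$, with $G_t=0$ if $n=\infty$, and set
$$Z_t=G_t(\alpha),\qquad b_t=p_t+G_t(p_t)-\alpha_t,\qquad r_t=b_t-\big(G_t(p_t)-Z_t\big).$$
For finite $n$ we have $p_t+G_t(p_t)=\min(k_t,n)/n$. By (7) and $\alpha_t\in J$, it follows that $|b_t|\le\varepsilon$. This bound is also true for $n=\infty$. By construction and by (2),
$$d_t=a_t-Z_t+r_t,\qquad a_{t+1}=a_t-\gamma(d_t+m_t)=(1-\gamma)a_t+\gamma(Z_t-r_t-m_t).\tag{9}$$
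Introduce the filter $(Kf)_t=\gamma\sum_{u=1}^{t-1}(1-\gamma)^{t-1-u}f_u$. Its weights sum to at most $1$, and their squares sum to at most $\gamma$. Since $a_1=0$, (9) gives $a=K(Z-r-m)$. Therefore
$$d_t=X_t+D_t,\qquad X=-Z+KZ-K\xi,\qquad D=r-Kr-K\eta.\tag{10}$$
The variable $X_t$ is a finite linear combination of the $\xi_s$, with deterministic coefficients bounded by $\varepsilon$ in absolute value. It satisfies $\|X_t\|_2\le2n^{-1/2}+\sqrt\gamma\le3\sqrt\varepsilon$.

The argument rests on five lemmas, whose proofs are in Sections A.2 to A.4. They use only assumption (i). Lemmas A.2 to A.4 hold for both kinds of calibration set.

**Lemma A.1 (Time averages).** *For a sliding window of finite size, let $f_t=g(p_t)$ with $g$ bounded and measurable. For $n=\infty$, let $f_t=g(\alpha_t)$ with $g$ Riemann integrable on $J$. Then $\frac1T\sum_{t\le T}f_t$ converges almost surely to a constant.*

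**Lemma A.2 (Moments).** *For all $t\ge1$ and $j\ge1$, we have $\|d_t\|_j\le C_j\sqrt\varepsilon$ and $\|r_t\|_2+\|D_t\|_2\le C\varepsilon^{3/4}$.*

**Lemma A.3 (Stability).** *Let $n<\infty$, and run ACI on two sequences $(U_t)$ and $(U'_t)$ that differ at a single index. Then $|\alpha_t-\alpha'_t|\le3\varepsilon$ and $|k_t-k'_t|\le5n\varepsilon$ for all $t\ge1$.*

**Lemma A.4 (Decorrelation).** *For all $t\ge1$, we have $|\mathbb Er_t|\le C\varepsilon$ and $|\mathbb E[X_tD_t]|\le C\varepsilon^{3/2}$.*

**Lemma A.5 (Linear part).** *Let $v=v(\gamma,n)$ for a sliding window, and $v=\gamma/2$ for a frozen set or $n=\infty$. Then $|\mathbb EX_t^2-\sigma^2v|\le C\big(\varepsilon^2+\varepsilon(1-\gamma)^{t-1}\big)$.*

*Proof of Theorems 3.1 and 3.3.* By (10), $\mathbb Ed_t^2=\mathbb EX_t^2+2\mathbb E[X_tD_t]+\mathbb ED_t^2$. Lemmas A.2, A.4 and A.5 give (5).

Summing (9) over $t$ and using Lemma A.4,
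$$\Big|\sum_{t=1}^T\mathbb Ed_t\Big|=\frac{|\mathbb Ea_{T+1}|}{\gamma}=\frac{|\mathbb E(Kr)_{T+1}|}\gamma\le\frac{C\varepsilon}\gamma.$$
The function $\ell$ is bounded on $[0,1]$ and is $\mathcal C^3$ near $\alpha$, with $\ell(\alpha)=L_0$ and $\ell''(\alpha)=2Q''(1-\alpha)$. Hence
$$\big|L_t-L_0-\ell'(\alpha)d_t-Q''(1-\alpha)d_t^2\big|\le C|d_t|^3.$$
Take expectations and average over $t\le T$. Since $\mathbb E|d_t|^3\le C\varepsilon^{3/2}$ and $\sum_{t\ge1}(1-\gamma)^{t-1}=1/\gamma$, we obtain (4).

Under assumption (iii), the almost sure limit exists by Lemma A.1. For $n=\infty$, that lemma applies because $\ell\circ P$ is monotone. Letting $T\to\infty$ in (4) gives (3) by dominated convergence. ∎

### A.2 Proof of Lemma A.1

The proof is a coupling argument. Call $a/\gamma \bmod 1$ the *phase* of a level $a$. Each update adds $\alpha$ to the phase, whatever the data. So the phase $\vartheta_t\in[0,1)$ of $\alpha_t$ is deterministic. The update also maps $J$ into $J$.

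**A map that merges levels.** Let $b\in[0,1]$, let $\mathcal H$ be $[b,\infty)$ or $(b,\infty)$, and let $\tau(a)=a+\gamma(\alpha-\mathbf 1_{\mathcal H}(a))$. One of the two half-open intervals with endpoints $b-\gamma(1-\alpha)$ and $b+\gamma\alpha$ is invariant under $\tau$. Every point of $J$ enters it within $m_0=\lceil3/(\gamma\min(\alpha,1-\alpha))\rceil$ steps. This interval contains exactly one level of each phase. Thus $\tau^{m_0}$ sends all points of $J$ with a common phase to the same point.

**The data produce this map with positive probability.** Suppose $n<\infty$. On the event $U_{t-n}>\dots>U_{t+m_0-1}$, the updates at times $t,\dots,t+m_0-1$ all equal $\tau$, with $\mathcal H=\{\kappa\ge1\}$. This event has probability $1/(n+m_0)!$.

Suppose $n=\infty$. At most $m_0(3+1/\gamma)$ points of $J$ have one of the phases $\vartheta_t,\dots,\vartheta_{t+m_0-1}$. So $(0,1)$ contains an open interval of length at least $(1+m_0(3+1/\gamma))^{-1}$ that avoids them. If $U_t,\dots,U_{t+m_0-1}$ all fall in this interval, the updates act on these points as $\tau$, with $b$ the midpoint.

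In both cases, the probability is bounded below uniformly in $t$.

**Approximation with finite memory.** Fix $M$ and let $t>M$. Start a run at time $t-M$ from each point of $J$ with phase $\vartheta_{t-M}$, all on the same data. Let $E_t$ be the event that these runs have not all merged by time $t$. By independence of disjoint blocks, $\sup_t\mathbb P(E_t)\le\delta_M$ for some $\delta_M\to0$.

Let $f_t^M$ be the value of $f_t$ for the run started from $\gamma\vartheta_{t-M}$. Then $|f_t-f^M_t|\le2\|g\|_\infty\mathbf 1_{E_t}$. The sequences $(f^M_t)$ and $(\mathbf 1_{E_t})$ are bounded and finitely dependent. Once centred, they obey the strong law of large numbers.

We can write $\mathbb Ef_t^M=\varphi(\vartheta_{t-M})$, where $\varphi$ does not depend on $t$ and is Riemann integrable. Indeed, for $n<\infty$, the ranks of the run depend on $\vartheta$ only through the numbers $\kappa(\gamma(\vartheta+i\alpha-j))$, $0\le j\le i\le M$, so $\varphi$ is piecewise constant. For $n=\infty$, extend $g$ by $0$ outside $J$. Then $\varphi(\vartheta)$ is a finite sum of the terms $g(\gamma(\vartheta+M\alpha-j))$, multiplied by probabilities that are continuous in $\vartheta$.

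The Cesàro means of $\varphi(\vartheta_t)$ therefore converge, by periodicity if $\alpha$ is rational and by Weyl's equidistribution theorem otherwise. Almost surely, all limit points of $\frac1T\sum_{t\le T}f_t$ lie within $2\|g\|_\infty\delta_M$ of this deterministic limit. Let $M\to\infty$. ∎

### A.3 Proof of Lemmas A.2 and A.3

*Proof of Lemma A.2.* The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $\mathbb P(\sup_x|G_t(x)|>y)\le2e^{-2ny^2}$. Thus $\|\sup_x|G_t(x)|\|_j\le C_jn^{-1/2}$, and
$$\|Z_t-r_t\|_j=\|G_t(p_t)-b_t\|_j\le C_j\sqrt\varepsilon.$$
Since $|m_t|\le1$, the Azuma–Hoeffding inequality gives $\|(Km)_t\|_j\le C_j\sqrt\gamma$. The bound on $d_t$ follows from $a=K(Z-r-m)$ and (9).

We next bound $r_t$. For $n=\infty$ we have $|r_t|\le\varepsilon$, so let $n<\infty$. Define $\omega(\delta)=\sup\{|G_t(x)-G_t(\alpha)|:x\in[0,1],\,|x-\alpha|\le\delta\}$. We claim that
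$$\|\omega(\delta)\|_4^2\le C\delta/n\qquad\text{for }\delta\ge1/n.$$
For $\delta>1/2$, this follows from the bound on $\sup_x|G_t(x)|$. Let $\delta\le1/2$. The uniform law is invariant under rotations and reflections of the circle, so the supremum on each side of $\alpha$ is stochastically dominated by $\sup_{y\le\delta}|G_t(y)|$. The process $G_t(y)/(1-y)$ is a martingale in $y$, and $\mathbb EG_t(\delta)^4\le3\delta^2/n^2+\delta/n^3$. Doob's inequality in $L^4$ proves the claim.

Put $\delta_i=2^i\sqrt\varepsilon\ge1/n$. The fourth moment of $d_t$ gives $\mathbb P(|d_t|>\delta_{i-1})\le C2^{-4i}$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big(G_t(p_t)-Z_t\big)^2\le\|\omega(\delta_0)\|_4^2+\sum_{i\ge1}\|\omega(\delta_i)\|_4^2\,\mathbb P(|d_t|>\delta_{i-1})^{1/2}\le\frac{C\sqrt\varepsilon}n.$$
Hence $\|r_t\|_2\le C\varepsilon^{3/4}$, and the same holds for $(Kr)_t$. Finally, (8) gives $\mathbb E(K\eta)_t^2\le\gamma\sup_u\mathbb E|d_u|\le C\varepsilon^{3/2}$. ∎

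*Proof of Lemma A.3.* Let $s$ be the index at which the sequences differ. Put $\nu_t=\#\{j\in\mathrm{Cal}_t:U_j<U_t\}$. Then $\mathrm{err}_t=\mathbf 1\{\nu_t<k_t\}$, and $|\nu_t-\nu'_t|\le1$ for $t\ne s$.

The gap $\alpha_t-\alpha'_t$ is zero for $t\le\max(s,1)$, and changes by at most $\gamma$ at each step. Suppose that it is at least $2\gamma+3/n$ at some time $t$, so that $t\neq s$. Both levels lie in $J$, hence $P(\alpha_t)-P(\alpha'_t)\ge3/n$. By (7), $k_t\ge k'_t+1$. It follows that $\mathrm{err}_t\ge\mathrm{err}'_t$, and the gap does not increase at this step.

The gap therefore never exceeds $3\gamma+3/n$. The same holds with the two runs exchanged. By (7), $|k_t-k_t'|\le3n\varepsilon+2\le5n\varepsilon$. ∎

### A.4 Control of the second moment: Lemmas A.4 and A.5

The next proof is a leave-one-out argument, of the kind used in the theory of algorithmic stability (Bousquet and Elisseeff, 2002).

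*Proof of Lemma A.4.* Let $X=x_0+\sum_sw_s\xi_s$ be a finite sum with deterministic coefficients and $|w_s|\le w$. We first show that, for every $u\ge1$,
$$|\mathbb E[Xr_u]|\le C\big(\varepsilon\,\mathbb E|X|+w\sqrt\varepsilon\big).\tag{11}$$
The term $b_u$ contributes at most $\varepsilon\,\mathbb E|X|$, which settles the case $n=\infty$. For $n<\infty$,
$$b_u-r_u=\frac1n\sum_{s\in\mathrm{Cal}_u}\zeta_s,\qquad\zeta_s=\mathbf 1\{U_s\le p_u\}-p_u-\xi_s.$$
For each $s$, split $X=w_s\xi_s+X^s$. The variable $X^s$ is measurable for $\mathcal G_s=\sigma(U_j:j\ne s)$.

**The terms $w_s\xi_s$.** The differences $\mathbf 1\{U_s\le p_u\}-\mathbf 1\{U_s\le\alpha\}$ all have the same sign. Hence
$$\frac1n\sum_{s\in\mathrm{Cal}_u}|w_s\xi_s\zeta_s|\le w\big(|d_u|+|d_u+G_u(p_u)-Z_u|\big).$$
The expectation of the right-hand side is at most $Cw\sqrt\varepsilon$.

**The terms $X^s$.** Let $N=\lfloor5n\varepsilon\rfloor$. Let $k^s$ be the value of $k_u$ when $U_s$ is replaced by $1/2$. By Lemma A.3, $|k^s-k_u|\le N$.

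Let $U^s_{(j)}$ be the order statistics of the $n-1$ calibration points at time $u$ other than $U_s$, extended by $0$ for $j\le0$ and by $1$ for $j\ge n$. They satisfy $U_{(j)}\le U^s_{(j)}\le U_{(j+1)}$ for all $j$. So the $\mathcal G_s$-measurable interval $I_s=[U^s_{(k^s-N-1)},U^s_{(k^s+N)}]$ satisfies
$$p_u\in I_s\subset\big[U_{(k_u-2N-1)},\,U_{(k_u+2N+1)}\big].$$
The last interval does not depend on $s$. Almost surely, therefore, at most $4N+3$ indices $s\in\mathrm{Cal}_u$ have $U_s\in I_s$.

The variable $U_s$ is uniform and independent of $\mathcal G_s$. Since $p_u\in I_s$, both $\mathbb P(U_s\le p_u\mid\mathcal G_s)$ and $\mathbb E[p_u\mid\mathcal G_s]$ belong to $I_s$. Also $\mathbb E[\xi_s\mid\mathcal G_s]=0$. Consequently,
$$|\mathbb E[\zeta_s\mid\mathcal G_s]|\le|I_s|=\mathbb P(U_s\in I_s\mid\mathcal G_s).$$
Using $|X^s|\le|X|+w$, we obtain
$$\frac1n\sum_{s\in\mathrm{Cal}_u}|\mathbb E[X^s\zeta_s]|\le\frac1n\sum_{s\in\mathrm{Cal}_u}\mathbb E\big[|X^s|\mathbf 1\{U_s\in I_s\}\big]\le\frac{4N+3}n\big(\mathbb E|X|+w\big).$$
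Since $(4N+3)/n\le23\varepsilon$, this proves (11).

**Conclusion.** With $X=1$, (11) gives $|\mathbb Er_u|\le C\varepsilon$. With $X=X_t$ and $w=\varepsilon$, it gives $|\mathbb E[X_tr_u]|\le C\varepsilon^{3/2}$ for all $u$. Martingale differences at distinct times are orthogonal, so (8) yields
$$|\mathbb E[X_t\eta_u]|\le\varepsilon\,|\mathbb E[\xi_u\eta_u]|\le2\varepsilon\,\mathbb E|d_u|\le C\varepsilon^{3/2}.$$
The weights of $K$ sum to at most $1$, and the bound on $\mathbb E[X_tD_t]$ follows from (10). ∎

*Proof of Lemma A.5.* For a frozen set or $n=\infty$, $Z_t$ does not depend on $t$. Then $X_t=-(1-\gamma)^{t-1}Z_1-(K\xi)_t$, and
$$\mathbb EX_t^2=\frac{\sigma^2\gamma}{2-\gamma}+\sigma^2(1-\gamma)^{2t-2}\Big(\frac1n-\frac\gamma{2-\gamma}\Big),$$
which gives the claim.

For a sliding window, define $\bar X_t$ as $X_t$, but with the sum in $K$ running over all integers $u<t$. The sequence $(\bar X_t)$ is stationary and bounded, and
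$$\bar X_t-X_t=(1-\gamma)^{t-1}\gamma\sum_{u\le0}(1-\gamma)^{-u}(Z_u-\xi_u).$$
This difference has $L^2$ norm at most $C\sqrt\varepsilon(1-\gamma)^{t-1}$. Hence $|\mathbb EX_t^2-\mathbb E\bar X_t^2|\le C\varepsilon(1-\gamma)^{t-1}$.

Since $Z_{t+1}-Z_t=(\xi_t-\xi_{t-n})/n$, we have
$$\bar X_{t+1}=(1-\gamma)\bar X_t-\varepsilon\xi_t+\xi_{t-n}/n.$$
Solving this recursion gives
$$\mathbb E\bar X_t^2=\sigma^2\,\frac{\varepsilon^2+n^{-2}-2\varepsilon n^{-1}(1-\gamma)^n}{\gamma(2-\gamma)},\qquad\text{while}\qquad v(\gamma,n)=\frac{\varepsilon^2+n^{-2}-2\varepsilon n^{-1}e^{-\gamma n}}{2\gamma}.$$
We have $0\le e^{-\gamma n}-(1-\gamma)^n\le n\gamma^2$, and $v(\gamma,n)\le\varepsilon$ by (6). Thus $|\mathbb E\bar X_t^2-\sigma^2v(\gamma,n)|\le C\gamma\varepsilon$. ∎

## B Proof of Theorem 3.2

For very small $\gamma$, ACI alternates between two consecutive ranks. We show that its choice between them remains correlated with the content of the window.

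Write $(n+1)\alpha=k+\theta$, with $k$ an integer and $\theta\in[\theta_0,1-\theta_0]$. Take $n$ large enough that $1\le k\le n-1$. Let $\alpha^*$ be the point where $\kappa$ jumps from $k$ to $k+1$, so that $|\alpha^*-\alpha|\le C/n$. Set
$$Y_t=\frac{\alpha_t-\alpha^*}\gamma,\qquad\Delta_t=U_{(k+1)}-U_{(k)},\qquad p_t^\circ=U_{(k)}+\theta\Delta_t,\qquad e_t=p_t-p_t^\circ.$$
Then $\mathbb Ep^\circ_t=\alpha$, $\mathbb E\Delta_t=1/(n+1)$ and $\|\Delta_t\|_j\le C_j/n$. Since $k_t\ge k+1$ exactly when $Y_t\ge0$,
$$Y_te_t\ge\theta_0|Y_t|\Delta_t.\tag{12}$$

In this appendix, $t$ is drawn uniformly from $\{n+1,\dots,T\}$, independently of the data, and expectations and norms include this draw. For fixed $(n,\gamma)$, all variables below are bounded. So shifting time by at most $n$ changes an expectation by an amount that vanishes as $T\to\infty$. We choose $T=T_n$ so large that these boundary terms, together with $|\mathbb Ed_t|$ and $|\mathbb EL_t-\Lambda(\gamma,n)|$, are below $n^{-10}$, and we omit them. The window at time $t$ still consists of i.i.d. uniform variables, independent of $t$ and of $(U_s)_{s<t-n}$.

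**Step 1: only two ranks matter.** We have $Y_{t+1}-Y_t=-(d_t+m_t)\in[-1,1]$. Expanding $\mathbb EY_{t+1}^2=\mathbb EY_t^2$ gives $\mathbb E[Y_td_t]\le1/2$. Also $\mathbb E[Y_{t-n}(p^\circ_t-\alpha)]=0$ and $|Y_t-Y_{t-n}|\le n$. Hence $\mathbb E[Y_te_t]\le n+1$. By independence and (12),
$$\frac{\mathbb E|Y_{t-n}|}{n+1}=\mathbb E\big[|Y_{t-n}|\Delta_t\big]\le Cn.$$
Thus $\mathbb E|Y_t|\le Cn^2$, and the event $\{|\alpha_t-\alpha^*|\ge1/(n+1)\}$ has probability at most $C\gamma n^3\le Cn^{-2}$. Outside this event,
$$p_t=U_{(k)}+\Delta_t\mathbf 1\{Y_t\ge0\}.\tag{13}$$
Together with (9) and Lemma A.2, this gives
$$\|a_t\|_2+\|e_t\|_2\le C/n,\qquad\|d_t+Z_t\|_2+\|U_{(k)}-\alpha+Z_t\|_2\le Cn^{-3/4}.\tag{14}$$

**Step 2: tightness at scale $\sqrt n$.** Let $\Gamma_t=\sum_{j=1}^n\big(1-\frac{j-1}n\big)\xi_{t-j}$, so that $\Gamma_{t+1}-\Gamma_t=\xi_t-Z_t$. Put $V_t=Y_t+\Gamma_t$ and $W=V_{t-n}$. The variable $W$ is independent of the window at time $t$, and
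$$V_{t+1}-V_t=-(d_t+Z_t)-\eta_t.$$
By (8), $\mathbb E\eta_t^2\le Cn^{-1/2}$. Summing $n$ increments, and using (14) and the orthogonality of the $\eta_u$, we get
$$\|V_t-W\|_2\le Cn^{1/4},\qquad\|Y_t-W\|_2\le C\sqrt n.\tag{15}$$
Expanding $\mathbb EV_{t+1}^2=\mathbb EV_t^2$ gives
$$2\,\mathbb E[V_t(d_t+Z_t)]=\mathbb E(V_{t+1}-V_t)^2\le Cn^{-1/2}.$$
By (14) and (15), a bound of the same form holds with $W$ in place of $V_t$.

Now $d_t+Z_t-e_t=p_t^\circ-\alpha+Z_t$ is centred and independent of $W$. Therefore $\mathbb E[We_t]\le Cn^{-1/2}$. Using (12), (14) and (15),
$$\frac{\theta_0\,\mathbb E|W|}{n+1}=\theta_0\,\mathbb E\big[|W|\Delta_t\big]\le\mathbb E[Y_te_t]+Cn^{-1/2}\le\mathbb E[We_t]+Cn^{-1/2}\le Cn^{-1/2}.$$
So $W/\sqrt n$ is tight.

**Step 3: the correlation.** We have $\mathbb E(U_{(k)}-\alpha)^2=\sigma^2/n+O(n^{-2})$. By (13) and (14),
$$n^{3/2}\Big(\mathbb Ed_t^2-\frac{\sigma^2}n\Big)=-2\,\mathbb E\big[\sqrt nZ_t\cdot n\Delta_t\cdot\mathbf 1\{Y_t\ge0\}\big]+o(1).\tag{16}$$
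By the central limit theorem, $(\sqrt nZ_t,\Gamma_t/\sqrt n)$ converges in law to a centred Gaussian pair $(Z,\Gamma)$, with $\operatorname{Var}\Gamma=\sigma^2/3$ and $\operatorname{Cov}(Z,\Gamma)=\sigma^2/2$.

Condition on the $\xi_s$ of the window, and let $j$ be the number of its points below $\alpha$. Then $\Delta_t$ has the law of $\alpha\,\mathrm{Beta}(1,j)$ if $j>k$, and of $(1-\alpha)\,\mathrm{Beta}(1,n-j)$ if $j<k$. We have $j/n\to\alpha$ in probability and $\mathbb P(j=k)\to0$. So $n\Delta_t$ converges, jointly with the pair above, to an independent exponential variable of mean $1$.

From any subsequence, extract one along which $W/\sqrt n$ converges in law to a real variable $W_\infty$. The convergence is joint, with $W_\infty$ independent of the other limits. By (15), $Y_t/\sqrt n=(W-\Gamma_t)/\sqrt n+o_{\mathbb P}(1)$, and $\mathbb P(W_\infty=\Gamma)=0$. The integrand in (16) is bounded in $L^2$. Writing $\phi$ for the density of $\Gamma$, the right-hand side of (16) therefore tends to
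$$-2\,\mathbb E\big[Z\mathbf 1\{\Gamma\le W_\infty\}\big]=2\operatorname{Cov}(Z,\Gamma)\,\mathbb E\phi(W_\infty)>0.$$
As the first subsequence was arbitrary, the left-hand side of (16) has a positive lower limit.

**Step 4: from the variance to the length.** By (14), $\sqrt nd_t$ converges in law to a centred Gaussian variable. Its fourth moment is bounded by Lemma A.2, so $\mathbb Ed_t^3=o(n^{-3/2})$. For each $\delta>0$, the remainder of the third-order Taylor expansion of $\ell$ at $\alpha$ is at most $\delta|d_t|^3+C_\delta d_t^4$. Hence
$$\Lambda(\gamma_n,n)-L_0=Q''(1-\alpha)\,\mathbb Ed_t^2+o(n^{-3/2}).$$
Finally, $v(\gamma_n,n)=1/n+O(n^{-5})$ by (6). ∎

## C Proof of Theorem 3.4

Let $\beta=1-\alpha$. For $g$ Riemann integrable on $J$, write $\langle g(a)\rangle$ for the limit in Lemma A.1. On continuous functions, this positive linear functional is integration against a probability measure $\pi_\gamma$. Applying Lemma A.1 to a countable dense set of continuous functions gives the weak convergence.

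The number $\langle g(a)\rangle$ is also the limit of $\frac1T\sum_{t\le T}\mathbb Eg(\alpha_t)$. Conditioning on one step yields
$$\langle g(a)\rangle=\big\langle P(a)\,g(a-\gamma\beta)+(1-P(a))\,g(a+\gamma\alpha)\big\rangle.\tag{17}$$
Zaffran et al. (2022) use this identity for polynomials of degree at most four. We apply it to exponentials. As in urn models (Flajolet et al., 2005), the linear transition probabilities then lead to a first-order differential equation. Define
$$h(s)=\frac{1-e^{-\alpha s}}{1-e^{-s}},\qquad H(s)=\int_0^sh,\qquad\Phi(s)=\langle e^{sa/\gamma}\rangle,\qquad\Psi(s)=\Big\langle\frac{a-P(a)}\gamma e^{sa/\gamma}\Big\rangle.$$
We have $0<h<1$ on $\mathbb R$. The generating function of the $B_j$ shows that $h^{(j-1)}(0)=c_j$.

**Lemma C.1 (Generating function).** *For all real $s$,*
$$(\log\Phi)'(s)=\frac{h(s)}\gamma+\frac{\Psi(s)}{\Phi(s)},\qquad\Big|\log\Phi(s)-\frac{H(s)}\gamma\Big|\le|s|.$$

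*Proof.* With $g(a)=e^{sa/\gamma}$, (17) reads $e^{-\alpha s}\Phi(s)=\Phi(s)-(1-e^{-s})\langle P(a)e^{sa/\gamma}\rangle$. So $\langle P(a)e^{sa/\gamma}\rangle=h(s)\Phi(s)$, including at $s=0$ by continuity. Since $\gamma\Phi'(s)=\langle ae^{sa/\gamma}\rangle$, the first identity follows. We have $|a-P(a)|\le\gamma$ on $J$, so $|\Psi|\le\Phi$. Integrating gives the inequality. ∎

*Proof of (a).* By Lemma C.1,
$$\langle\mathbf 1\{a\notin(0,1)\}\rangle\le\Phi(-1)+e^{-1/\gamma}\Phi(1)\le e^{1+H(-1)/\gamma}+e^{1+(H(1)-1)/\gamma}.$$
This is $O(e^{-c/\gamma})$ for some $c>0$, because $H(-1)<0$ and $H(1)<1$. Hence each derivative at $0$ of $z\mapsto\Psi(\gamma z)$ is $O(e^{-c/\gamma})$. Each derivative at $0$ of $z\mapsto\Phi(\gamma z)$ is $O(1)$, and $\Phi(0)=1$.

The cumulant generating function of $\pi_\gamma$ is $z\mapsto\log\Phi(\gamma z)$. Its derivative is $h(\gamma z)+\gamma\Psi(\gamma z)/\Phi(\gamma z)$. Differentiating $j-1$ more times at $z=0$ proves (a). ∎

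*Proof of (b).* Moments are polynomials in the cumulants, and $c_1=\alpha$. By (a), for each $j\ge0$,
$$\frac{\langle(a-\alpha)^j\rangle}{j!}=\sum_{j/2\le i\le j}\gamma^i\,[z^j]A_i(z)+O(e^{-c/\gamma}),$$
where $[z^j]$ extracts the coefficient of $z^j$. In particular, $\langle(a-\alpha)^{2j}\rangle=O(\gamma^j)$.

For each $\delta>0$ and all $a\in J$, Taylor's formula and the boundedness of $\ell$ give
$$\Big|\ell(P(a))-\sum_{j=0}^{2m}\frac{\ell^{(j)}(\alpha)}{j!}(a-\alpha)^j\Big|\le\delta(a-\alpha)^{2m}+C_\delta(a-\alpha)^{2m+2}.$$
Apply $\langle\cdot\rangle$, and use $\deg A_i\le2m$ for $i\le m$. Since $\delta$ is arbitrary,
$$\Lambda(\gamma,\infty)=\sum_{i\le m}\gamma^i(A_i(\partial)\ell)(\alpha)+o(\gamma^m).$$
It remains to recall that $\ell(p)=2Q(1-p)$ near $\alpha$. The second-order term displayed in Section 3.3 comes from $c_2=\sigma^2/2$, $c_3=\sigma^2(1-2\alpha)/6$ and $A_2(z)=c_3z^3/6+c_2^2z^4/8$. ∎

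*Proof of (c).* Put $x=a/\gamma$. Along the run, $x\in(-\beta,1/\gamma+\alpha)$, and $\rho_\gamma=\langle\mathbf 1\{x\le0\}\rangle$. For $y>0$,
$$h(-y)=\frac{e^{\alpha y}-1}{e^y-1}\le e^{-\beta y},\qquad\int_0^\infty h(-y)\,dy=\sum_{k\ge1}\Big(\frac1{k-\alpha}-\frac1k\Big)=I(\alpha).$$
Choose $u>0$ such that $e^{-\beta u}=\beta\gamma$. Then $0\le H(-u)+I(\alpha)\le\gamma$, and Lemma C.1 gives
$$\log\Phi(-u)=-I(\alpha)/\gamma+O(\log(1/\gamma)).$$
Clearly $\rho_\gamma\le\Phi(-u)$. It therefore suffices to prove that $\Phi(-u)\le C\rho_\gamma/\gamma$.

From the state $x$, the chain moves down by $\beta$ with probability $P(\gamma x)$, and up by $\alpha$ otherwise. For $j\ge0$, let $\mu_j=\langle\mathbf 1\{j\beta<x\le(j+1)\beta\}\rangle$. By (17), $\mu_{j-1}\ge\min(1,\gamma\beta j)\,\mu_j$ for $j\ge1$. If $\mu_j>0$ then $\gamma\beta j<2$, so this minimum is at least $\gamma\beta j/2$. By induction,
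$$\mu_j\le\frac{\mu_0}{j!}\Big(\frac2{\gamma\beta}\Big)^j.$$
To bound $\mu_0$, let $\delta=\min(\alpha,\beta-\alpha)$, which is positive because $\alpha<1/2$. From $[\delta,\beta]$, a down step has probability at least $\gamma\delta$ and leads to $\{x\le0\}$. From $(0,\delta)$, an up step has probability at least $1/2$ and leads to $[\delta,\beta]$. Applying (17) twice gives $\mu_0\le3\rho_\gamma/(\gamma\delta)$. Therefore
$$\Phi(-u)\le e^{\beta u}\rho_\gamma+\sum_{j\ge0}e^{-j\beta u}\mu_j\le\frac{\rho_\gamma}{\beta\gamma}+e^2\mu_0\le\frac{C\rho_\gamma}\gamma.\qquad∎$$
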